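# Sharp Minimax Rates for Distributionally-Robust Optimization with Noisy Data under Every Identifiable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic programs whose uncertainty takes $k$ values and is observed only through a known noise kernel. Farokhi proved that a distributionally-robust formulation is consistent when the kernel is uniformly diagonally dominant. We determine the smallest achievable gap between a valid cost certificate and the optimal cost, *including its leading constant*, for every identifiable kernel and every class of losses. The formula holds uniformly once the number of samples is large relative to $\kappa^2\ln(k/\alpha)$, where $1-\alpha$ is the confidence level and $\kappa$ is a computable condition number of the kernel. For fixed $\alpha$, this threshold cannot be lowered. The optimum is attained by an explicit ambiguity set with a convex reformulation. For bitwise randomized response, it reduces the sample size required by Farokhi's set by a factor of up to $k^{1-o(1)}$.

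## I. Introduction

Consider the stochastic program $J^\star=\inf_{x\in\mathbb X}\mathbb E^P[h(x,\xi)]$, where the distribution $P$ of the uncertainty $\xi$ is unknown. Distributionally-robust optimization (DRO) replaces $P$ by a data-driven ambiguity set and minimizes the worst-case expected cost [2]. Its optimal value $\hat J$ certifies the out-of-sample cost of its solution, and $\hat J-J^\star$ measures the conservatism of the certificate. Asymptotically least conservative formulations are known for noiseless data [3], [4].

For data corrupted by a known kernel, Farokhi [1] proposed the set of distributions whose noisy version is close in total variation to the empirical distribution. The main result of that paper, [1, Theorem 3], establishes consistency for bounded losses when the kernel is square and uniformly diagonally dominant. Its proof gives
$$\hat J-J^\star=\mathcal O\Big(c_0\sqrt{(k+\ln(1/\alpha))/N}\Big),$$
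where $N$ is the sample size and $c_0$ bounds the $\ell_1$ operator norm of the inverse kernel. Remarks 3.2 and 3.3 of [1] ask for an $\Omega(N^{-1/2})$ lower bound and for a replacement of diagonal dominance. In related work, Van Parys [5] proves large-deviation efficiency of an entropic formulation. Hsieh and Gan [6] prove consistency of a Wasserstein formulation under identifiable additive noise. Thus the qualitative role of identifiability is understood, but these results do not give the optimal rate.

In estimation, exact constants are known for a fixed model as $N\to\infty$ [7], including privacy mechanisms [8], [9], and for noiseless data on growing alphabets [10]. General finite-sample bounds for indirect data leave constant, logarithmic or larger gaps [11]–[13]. Gaussian approximation of the posterior in total variation generally needs $N\gg k^2$ [14], and the central limit theorem in [15] controls only Euclidean transport distance.

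To our knowledge, this paper gives the first sharp rate that is uniform over noise kernels. Theorem 3 shows that the minimax conservatism is $(2+o(1))\Gamma/\sqrt N$, where $\Gamma$ is an explicit Gaussian quantile. The error term depends only on $N/(\kappa^2\ln(k/\alpha))$, so the kernel, alphabet, loss class and confidence level may all vary with $N$. For bounded losses, the rate is of order $(\kappa+\tau\sqrt{\ln(1/\alpha)})/\sqrt N$ for an explicit $\tau\le\kappa$. The lower bound applies to all methods, whether or not they use ambiguity sets. This answers both questions of [1].

Our construction uses three familiar devices: unbiased noise correction [11], Le Cam's one-step estimator [7], and the median of means. The new ingredients are a pilot distribution with bounded normalized scores under any kernel (Lemma 3.1), and Gaussian approximations that hold in every seminorm at nearly linear sample size (Lemma A.2 and the proof of Theorem 2).

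Section II formulates the problem. Section III constructs the ambiguity set and proves its optimality. Section IV gives a convex reformulation, Section V presents examples, and Section VI concludes.

### Notation

The probability simplex on $\Xi$ is $\Delta(\Xi)$, and its elements of full support form $\Delta_+(\Xi)$. Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, and $\mathrm d_{\rm TV}$ is total variation distance. We write $g$ for a standard Gaussian vector and $\Phi$ for the standard normal distribution function. The constants $c,C>0$ and those implicit in $\mathcal O(\cdot)$ and $\asymp$ are absolute. The classical facts (F1)–(F4) are stated in the Appendix.

## II. Data-Driven Programming

Let $\Xi$ have $k\ge2$ elements, and consider
$$J^\star:=\inf_{x\in\mathbb X}\mathbb E^P[h(x,\xi)],\qquad P\in\Delta(\Xi).\tag{1}$$
We observe independent samples $\xi'_1,\dots,\xi'_N$ from $\mathbb O\star P:=\sum_\xi P(\xi)\mathbb O(\cdot|\xi)$. The kernel $\mathbb O$ is known, and the observation space $\Xi'$ is an arbitrary measurable space. Unless stated otherwise, we impose the following condition.

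**Assumption 2.1 (Identifiability).** The map $P\mapsto\mathbb O\star P$ is injective on $\Delta(\Xi)$.

Let $\mathcal F\subset\mathbb R^\Xi$ be a bounded set containing a nonconstant function. We call (1) an *$\mathcal F$-program* if $h(x,\cdot)\in\mathcal F$ for all $x$, and put $\|v\|_{\mathcal F}:=\sup_{f\in\mathcal F}|f^\top v|$. After rescaling, the bounded losses of [1] correspond to $\mathcal F=[0,1]^\Xi$. In that case $\|P-Q\|_{\mathcal F}=\mathrm d_{\rm TV}(P,Q)$.

**Definition 2.1 (Conservatism).** A *method*, possibly randomized, maps the data and a program to a decision $\hat x$ and a certificate $\hat J$. It is *$(\delta,\alpha)$-accurate at $P$* if, with probability at least $1-\alpha$,
$$\mathbb E^P[h(\hat x,\xi)]\le\hat J\le J^\star+\delta\tag{2}$$
holds simultaneously for all $\mathcal F$-programs. Let $\delta_N(\mathcal F,\alpha)$ be the infimum of those $\delta$ for which some method is $(\delta,\alpha)$-accurate at every $P$.

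This is the type of guarantee obtained in [1]. Proposition 1 treats methods that need to serve only one program. An ambiguity set $\hat{\mathcal P}_N$ defines a method through
$$\hat J_{\rm DRO}:=\inf_{x\in\mathbb X}\sup_{Q\in\hat{\mathcal P}_N}\mathbb E^Q[h(x,\xi)]\tag{3}$$
and a minimizer $\hat x_{\rm DRO}$. If there is no minimizer, one can use an approximate minimizer and add its arbitrarily small error to the certificate. This does not affect $\delta_N$.

Let $o_\xi$ be the density of $\mathbb O(\cdot|\xi)$ with respect to $\sum_\zeta\mathbb O(\cdot|\zeta)$, and let $o=(o_\xi)_{\xi\in\Xi}$. For $P\in\Delta_+(\Xi)$, define
$$s_P:=\frac{o}{P^\top o},\quad F_P:=\mathbb E^{\mathbb O\star P}[s_Ps_P^\top],\quad G_P:=F_P^{-1}s_P,\quad\Sigma_P:=F_P^{-1}-PP^\top.$$
Assumption 2.1 makes the $o_\xi$ linearly independent, so $F_P$ is invertible. Put $\sigma_\xi(P):=\sqrt{(F_P^{-1})_{\xi\xi}}$. Let $q_\alpha(P)$ be the $(1-\alpha)$-quantile of $\|Z\|_{\mathcal F}$ for $Z\sim\mathcal N(0,\Sigma_P)$, and set
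$$\Gamma:=\sup_{P\in\Delta_+(\Xi)}q_\alpha(P).$$

A square-integrable map $G:\Xi'\to\mathbb R^\Xi$ is *unbiased* if $\mathbb E^{\mathbb O\star Q}[G]=Q$ for every $Q\in\Delta(\Xi)$. The condition number $\kappa$ is defined by the convex program
$$\kappa^2:=\inf_{G\text{ unbiased},\ w\in\Delta_+(\Xi)}\ \max_{\zeta\in\Xi}\ \mathbb E^{\mathbb O(\cdot|\zeta)}\Big[\sum_\xi \frac{G_\xi^2}{w(\xi)}\Big].\tag{4}$$
For noiseless data, $\kappa^2=k$.

**Lemma 2.1.** Let $P,Q\in\Delta_+(\Xi)$.

(a) We have $F_PP=\mathbf 1$ and $\mathbf 1^\top G_P=1$. The map $G_P$ is unbiased, with covariance $\Sigma_P$ under $\mathbb O\star P$. Every unbiased $G$ satisfies $\mathbb E^{\mathbb O\star P}[GG^\top]\succeq F_P^{-1}$.

(b) If $P\le bQ$, then $\Sigma_P\preceq b\Sigma_Q$ and $q_\alpha(P)\le\sqrt b\,q_\alpha(Q)$.

(c) $\kappa=\sup_{P\in\Delta_+(\Xi)}\sum_\xi\sigma_\xi(P)$.

*Proof.* Expectations are under $\mathbb O\star P$. The two identities in (a) follow from $P^\top s_P=1$ and $\mathbb E s_P=\mathbf 1$. Unbiasedness is equivalent to $\mathbb E[Gs_P^\top]=I$. Hence $G_P$ is unbiased and
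$$\mathbb E[(G-G_P)(G-G_P)^\top]=\mathbb E[GG^\top]-F_P^{-1},$$
which proves (a).

By (a), $\Sigma_P\preceq\mathrm{Cov}(G_Q)\preceq\mathbb E[(G_Q-Q)(G_Q-Q)^\top]\preceq b\Sigma_Q$. Together with (F1), this proves (b).

The maximum in (4) equals a maximum over $P\in\Delta(\Xi)$ of a function that is linear in $P$ and convex in $(G,w)$. The minimax theorem allows us to exchange it with the infimum. For $P\in\Delta_+(\Xi)$, the infimum is $(\sum_\xi\sigma_\xi(P))^2$ by (a) and Cauchy–Schwarz. Boundary points give no larger supremum, since for each $b>1$ they are dominated by $bQ$ for some $Q\in\Delta_+(\Xi)$. ∎

## III. Concentration Bounds on Deconvolved Empirical Distributions

Fix $\eta\in(0,1)$ and $\alpha\in(0,1/4]$. Put $\theta:=c_1\eta^2$, and suppose that
$$N\ge C_1\eta^{-21}\kappa^2\ln(k/\alpha).\tag{5}$$
The absolute constant $c_1$ is chosen sufficiently small, and then the absolute constant $C_1$ sufficiently large. We have not optimized the power of $\eta$. Call a quantity *negligible* if it is at most $Ck\theta^{-2}\exp(-c\theta^{10}N/\kappa^2)$. Under (5), each negligible quantity below is at most $\theta\alpha$.

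Fix $(G^\circ,w)$ whose objective value in (4) is at most $4\kappa^2$. For vectors $U\ge0$, define
$$\bar\sigma_\xi(U):=\Big(\sum_\zeta U(\zeta)\,\mathbb E^{\mathbb O(\cdot|\zeta)}[(G^\circ_\xi)^2]\Big)^{1/2}.$$
These functions are nondecreasing and concave, and Cauchy–Schwarz gives
$$\sum_\xi\bar\sigma_\xi(U)\le2\kappa\sqrt{\mathbf 1^\top U}.\tag{6}$$
Set $t:=\theta/\kappa$ and $B:=2\kappa/\theta$. For a vector $m\ge0$, let $U$ solve
$$\max\{\mathbf 1^\top U:\ 0\le U\le m+t\bar\sigma(U)\},\tag{7}$$
and write $\Pi(m):=U/\mathbf 1^\top U$.

**Lemma 3.1 (Pilot Distribution).** The distribution $\tilde P=\Pi(m)$ is well defined and has full support. Write $\Sigma_{\tilde P}=AA^\top$, where $A$ is a $k\times(k-1)$ matrix with rows $a_\xi^\top$, and put $u:=A^\top s_{\tilde P}$. Then
$$\mathbf 1^\top A=0,\qquad G_{\tilde P}=\tilde P+Au,\qquad\mathbb E^{\mathbb O\star\tilde P}[uu^\top]=I.\tag{8}$$
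If $P\in\Delta(\Xi)$ satisfies $|m(\xi)-P(\xi)|\le t\bar\sigma_\xi(P)$ for all $\xi$, then also
$$P\le(1+5\theta)\tilde P,\qquad|a_\xi|\le B\tilde P(\xi),\qquad|u|\le B.\tag{9}$$

*Proof.* The feasible set of (7) is compact by (6), and closed under coordinatewise maxima by monotonicity. Its maximizer $U$ is therefore its greatest element. The vector $m+t\bar\sigma(U)$ is feasible and dominates $U$, so it equals $U$. Unbiasedness gives $\bar\sigma_\xi(V)^2\ge V(\xi)$ for all $V\geq0$. Hence $t^2\mathbf 1$ is feasible, and $\tilde P$ has full support.

Write $F,\Sigma,s$ for the quantities at $\tilde P$. The matrix $\Sigma$ annihilates $\mathbf 1$ and is a rank-one perturbation of $F^{-1}$, so its range is $\mathbf 1^\perp$. For $v\perp\mathbf 1$, we have $\Sigma Fv=v$. Thus $AA^\top FA=A$, and so $A^\top FA=I$. Also $Au=\Sigma s=G_{\tilde P}-\tilde P$. This proves (8).

Under the additional hypothesis, $P$ is feasible in (7). Hence $P\le U$ and $b:=\mathbf 1^\top U\ge1$. By (6), $b\le1+2\theta+2\theta\sqrt b$, so $b\le1+5\theta$. Lemma 2.1(a) gives
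$$|a_\xi|\le\sigma_\xi(\tilde P)\le\frac{\bar\sigma_\xi(U)}{\sqrt b}\le\frac{U(\xi)}{t\sqrt b}\le B\tilde P(\xi).$$
Finally, $s\ge0$ and $\tilde P^\top s=1$, so
$$|u|^2\le s^\top F^{-1}s\le\Big(\sum_\xi\sigma_\xi(\tilde P)s_\xi\Big)^2\le B^2.\qquad∎$$

We construct the ambiguity set in three steps.

1. Split the first $\lceil\theta N\rceil$ samples into blocks of size $\lceil4/t^2\rceil$, discarding any remainder. Let $m(\xi)$ be the positive part of the median of the block averages of $G^\circ_\xi$. Put $\tilde P:=\Pi(m)$.
2. Let $\hat P$ be the average of $G_{\tilde P}(\xi'_i)$ over the remaining $n=N-\lceil\theta N\rceil$ samples. Its entries sum to one but may be negative.
3. Set
$$\hat{\mathcal P}_N:=\{Q\in\Delta(\Xi):\|Q-\hat P\|_{\mathcal F}\le\varepsilon\},\qquad\varepsilon:=\frac{(1+\eta)\,q_\alpha(\tilde P)}{\sqrt N}.\tag{10}$$

**Theorem 1 (Out-of-Sample Performance).** Assume (5), and let $P\in\Delta(\Xi)$. With probability at least $1-\alpha$, we have $\mathrm d_{\rm TV}(\tilde P,P)\le\eta$ and $P\in\hat{\mathcal P}_N$, and every $\mathcal F$-program satisfies
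$$\mathbb E^P[h(\hat x_{\rm DRO},\xi)]\le\hat J_{\rm DRO}\le J^\star+\frac{2(1+\eta)\,q_\alpha(\tilde P)}{\sqrt N}.$$

*Proof.* By Chebyshev's inequality, each block average is within $t\bar\sigma_\xi(P)$ of $P(\xi)$ with probability at least $3/4$. There are at least $c\theta^3N/\kappa^2$ blocks. By Hoeffding's inequality and a union bound, the hypothesis of (9) fails with negligible probability. Condition on a first sample for which it holds. Then $\mathrm d_{\rm TV}(\tilde P,P)\le5\theta\le\eta$.

For the remaining samples, put
$$X_i:=\frac{u(\xi'_i)-\mathbb E^{\mathbb O\star P}u}{\sqrt{1+5\theta}},\qquad S:=\frac1{\sqrt n}\sum_iX_i.$$
By (8) and (9), the $X_i$ are centered, have covariance at most $I$, and satisfy $|X_i|\le2B$. Unbiasedness gives $\hat P-P=\sqrt{(1+5\theta)/n}\,AS$.

Write $\|z\|:=\|Az\|_{\mathcal F}$ and $q:=q_\alpha(\tilde P)$, so that $\Pr\{\|g\|>q\}=\alpha$. Lemmas A.1 and A.2 give
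$$\Pr\{\|S+\sqrt2\theta g\|>(1+\theta)(1+\sqrt\theta)q\}\le e^{3\theta}\big(e^{-2\sqrt\theta/11}+\theta\big)\alpha,$$
$$\Pr\{\|\sqrt2\theta g\|>\sqrt{2\theta}\,q\}\le e^{-(1/\theta-1)/11}\alpha\le\theta\alpha.$$
Including the first step, we obtain $\|S\|\le(1+4\sqrt\theta)q$ outside an event of probability at most $(1-2\sqrt\theta/11+\mathcal O(\theta))\alpha\le\alpha$. For small $c_1$, this implies $\|\hat P-P\|_{\mathcal F}\le\varepsilon$.

Thus $P\in\hat{\mathcal P}_N$, which gives the first inequality. Every $Q\in\hat{\mathcal P}_N$ then satisfies $\|Q-P\|_{\mathcal F}\le2\varepsilon$, which gives the second. ∎

The constant $2$ cannot be improved, even if the distribution is known to lie in a small neighborhood.

**Theorem 2 (Local Lower Bound).** Assume (5), and let $P\in\Delta_+(\Xi)$. If a method is $(\delta,\alpha)$-accurate at every $Q$ with $\mathrm d_{\rm TV}(Q,P)\le\eta$, then
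$$\delta\ge\frac{2(1-\eta)\,q_\alpha(P)}{\sqrt N}.$$

*Proof.* Apply Lemma 3.1 with $m=P$. Again write $\|z\|:=\|Az\|_{\mathcal F}$ and $q:=q_\alpha(\tilde P)$. Suppose the claim fails. By Lemma 2.1(b) and the choice of $\theta$,
$$\tfrac12\sqrt N\delta+2\sqrt\theta\,q\le(1-\eta/2)q.\tag{11}$$

*Step 1: The prior.* Define
$$P_z:=\tilde P+\frac{Az}{\sqrt N},\qquad\mathcal K:=\{z\in\mathbb R^{k-1}:|a_\xi^\top z|\le\theta\sqrt N\tilde P(\xi)\ \text{for all }\xi\}.$$
For $z\in\mathcal K$, the vector $P_z$ is a distribution and $\mathrm d_{\rm TV}(P_z,P)\le6\theta\le\eta$. Moreover,
$$\frac{\mathrm d(\mathbb O\star P_z)}{\mathrm d(\mathbb O\star\tilde P)}=1+\frac{u^\top z}{\sqrt N}\in[1-\theta,1+\theta].\tag{12}$$
By (9), each of the $k$ slabs defining $\mathcal K$ contains the centered Euclidean ball of radius $R:=\theta\sqrt N/B$. Draw $z$ from $\mathcal N(0,I/\theta)$ conditioned on $\mathcal K$, and draw the data from $\mathbb O\star P_z$. The probability that $z\notin\mathcal K/2$ is at most $2ke^{-\theta R^2/8}$, which is negligible.

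Put $u_i:=u(\xi'_i)$. Call the data *regular* if
$$\Big\|\frac1N\sum_iu_iu_i^\top-I\Big\|_{\rm op}\le2\theta$$
and the posterior probability of $\mathcal K/2$ is at least $9/10$. By (8) and (12), the second moment of $u_i$ given $z$ is within $\theta$ of $I$ in operator norm. Hence (F4) and Markov's inequality show that the data are regular with probability at least $1-\theta$. Fix regular data and the internal randomness of the method.

*Step 2: The posterior is nearly Gaussian.* Let $\psi(y)=-\ln(1+y)$ on $[-\theta,\theta]$. Extend it to a $C^2$ function on $\mathbb R$ whose second derivative is constant on each remaining half-line. Let $\pi$ be the probability measure on $\mathbb R^{k-1}$ with density proportional to $e^{-V}$, where
$$V(z):=\frac{\theta|z|^2}2+\sum_i\psi\Big(\frac{u_i^\top z}{\sqrt N}\Big).$$
By (12), the posterior is $\pi$ conditioned on $\mathcal K$.

Regularity gives $\|\nabla^2V-I\|_{\rm op}=\mathcal O(\theta)$ everywhere. Let $T$ be the optimal transport map from the standard Gaussian measure to $\pi$. Applying (F2) to $T$ and to its inverse shows that the Jacobian of $T$, which is symmetric and positive semidefinite, has eigenvalues $1+\mathcal O(\theta)$ almost everywhere. Therefore
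$$D(z):=T(z)-z-\mathbb E T(g)$$
is $C\theta$-Lipschitz, and $\mathbb ED(g)=0$. By (F3) and Lemma A.1,
$$\mathbb E(\|D(g)\|-2C\theta q)_+\le2C\theta\,\mathbb E(\|g\|-q)_+=\mathcal O(\theta\alpha q).$$
Markov's inequality yields
$$\Pr\{\|D(g)\|>2\sqrt\theta\,q\}=\mathcal O(\sqrt\theta\,\alpha).\tag{13}$$

*Step 3: Conditioning on $\mathcal K$ has little effect.* Write $\pi(\mathcal K/2)=\Phi(a)$. Since $T$ is $2$-Lipschitz, $T^{-1}(\mathcal K)$ contains the $R/4$-neighborhood of $T^{-1}(\mathcal K/2)$. By (F1), $\pi(\mathcal K)\ge\Phi(a+R/4)$. If $a\le0$, log-concavity of $\Phi$ gives
$$\frac{\pi(\mathcal K)}{\pi(\mathcal K/2)}\ge2\Phi(R/4)>\frac{10}9,$$
contradicting regularity. Thus $a>0$ and $\pi(\mathcal K^c)\le e^{-R^2/32}\le\theta\alpha$.

*Step 4: The method fails too often.* Let $\hat J_f$ be the certificate for the one-decision program with loss $f$. Let $\mathcal S$ be the set of $z\in\mathcal K$ such that
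$$f^\top P_z\le\hat J_f\le f^\top P_z+\delta$$
for all $f$ in a fixed countable dense subset of $\mathcal F$. The guarantee (2) fails whenever $z\notin\mathcal S$. The $\|\cdot\|$-diameter of $\mathcal S$ is at most $\sqrt N\delta$.

By (11), the set $\{z:T(z)\in\mathcal S,\ \|D(z)\|\le2\sqrt\theta q\}$ has diameter at most $2(1-\eta/2)q$. So does its closed convex hull $\mathcal H$. Log-concavity and symmetry of Gaussian measure give
$$\Pr\{g\in\mathcal H\}\le\Pr\{g\in\tfrac12(\mathcal H-\mathcal H)\}\le1-p,\qquad p:=\Pr\{\|g\|>(1-\eta/2)q\}.$$
We have $p\ge e^{\eta/11}\alpha$. This follows from Lemma A.1 if $p\le1/3$, and from $\alpha\le1/4$ otherwise.

By (13) and Step 3, the posterior probability of $z\notin\mathcal S$ is therefore at least $(e^{\eta/11}-\mathcal O(\sqrt\theta))\alpha$. Averaged over the prior, the method fails with probability at least
$$(1-\theta)\big(e^{\eta/11}-\mathcal O(\sqrt\theta)\big)\alpha>\alpha,$$
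provided $c_1$ is small. This is a contradiction. ∎

Taking suprema over $P$ in Theorems 1 and 2 gives our main result.

**Theorem 3 (Minimax Conservatism).** For every identifiable kernel, every class $\mathcal F$, every $\alpha\in(0,1/4]$ and $\eta\in(0,1)$, and every $N$ satisfying (5),
$$(1-\eta)\frac{2\Gamma}{\sqrt N}\le\delta_N(\mathcal F,\alpha)\le(1+\eta)\frac{2\Gamma}{\sqrt N}.$$
The upper bound is achieved by (3) with the ambiguity set (10).

For bounded losses, $\Gamma$ is governed by $\kappa$ and by
$$\tau^2:=\sup_{P\in\Delta_+(\Xi)}\max_{\mathcal A\subseteq\Xi}\mathbf 1_{\mathcal A}^\top\Sigma_P\mathbf 1_{\mathcal A}.$$
The law of total variance gives $\Sigma_P\succeq\mathrm{diag}(P)-PP^\top$. Together with Lemma 2.1(c), this shows that $1/2\le\tau\le\kappa$.

**Corollary 3.1 (Bounded Losses).** For $\mathcal F=[0,1]^\Xi$,
$$2\Gamma=\sqrt{2/\pi}\,\kappa+\mathcal O\big(\tau\sqrt{\ln(1/\alpha)}\big),\qquad\Gamma\asymp\kappa+\tau\sqrt{\ln(1/\alpha)}.$$

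*Proof.* For $Z\sim\mathcal N(0,\Sigma_P)$, we have $\|Z\|_{\mathcal F}=\max_{\mathcal A}\mathbf 1_{\mathcal A}^\top Z=\|Z\|_1/2$. Its mean is $(2\pi)^{-1/2}\sum_\xi\sqrt{(\Sigma_P)_{\xi\xi}}$, and this sum differs from $\sum_\xi\sigma_\xi(P)$ by at most one. Gaussian concentration places $q_\alpha(P)$ within $\mathcal O(\tau\sqrt{\ln(1/\alpha)})$ of the mean. Lemma 2.1(c) gives the first claim. The second follows because also $\Gamma\ge\tau\Phi^{-1}(1-\alpha)$. ∎

**Corollary 3.2 (Consistency).** Fix the kernel, $P$, $\eta$, and a program with $0\le h\le1$. As in [1], let $\sum_N\alpha_N<\infty$ and $\ln(1/\alpha_N)/N\to0$. Use (10) with $\mathcal F=[0,1]^\Xi$ and $\alpha=\alpha_N$. Almost surely, for all large $N$,
$$J^\star\le\mathbb E^P[h(\hat x_{\rm DRO},\xi)]\le\hat J_{\rm DRO}\le J^\star+C\,\frac{\kappa+\tau\sqrt{\ln(1/\alpha_N)}}{\sqrt N}.$$
If $\mathbb X$ is closed and $h$ is lower semicontinuous in $x$, then almost surely every accumulation point of $\hat x_{\rm DRO}$ solves (1). If Assumption 2.1 fails, no method is consistent for all bounded losses and all $P$.

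*Proof.* Condition (5) holds for large $N$. Theorem 1, Corollary 3.1 and the Borel–Cantelli lemma give the display. Lower semicontinuity of the expected cost gives the second claim, as in [1], [2]. If $P\ne Q$ but $\mathbb O\star P=\mathbb O\star Q$, take a one-decision program with different costs under $P$ and $Q$. Its certificates have the same law in both cases, so they cannot converge to both costs. ∎

Tailoring a method to one program gains at most a constant factor in the worst case.

**Proposition 1.** Assume (5) with $\eta=1/2$, and let $\alpha$ be smaller than a suitable absolute constant. There is a single program, with $h\in[0,1]$ affine in $x$, such that any method satisfying (2) for that program with probability at least $1-\alpha$ at every $P$ has
$$\delta\ge c\big(\kappa+\tau\sqrt{\ln(1/\alpha)}\big)/\sqrt N.$$

*Proof.* It suffices to find one program for each term. Theorem 3 with $\mathcal F=\{\mathbf 1_{\mathcal A}\}$ gives the second term. Since $\tau\ge1/2$, we may assume $\kappa\ge8$ for the first, which we prove by Assouad's method.

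Choose $P$ with $\sum_\xi\sigma_\xi(P)\ge\kappa-1$, and use the notation of the proof of Theorem 2. Lemma 2.1 gives $\kappa/2\le\sum_\xi|a_\xi|\le\kappa$. Let $\mathbb X=[0,1]^\Xi$ and $h(x,\xi)=(1+x_\xi-x^\top\tilde P)/2$. With $v=Az/\sqrt N$, the suboptimality of $\hat x$ under $P_z$ is
$$L=\tfrac12\sum_\xi\big[\hat x_\xi(v_\xi)_++(1-\hat x_\xi)(-v_\xi)_+\big].$$

Draw $z\sim\mathcal N(0,I)$, and set $L=0$ outside $\mathcal K$. Fix $\xi$, and let $z'$ be the reflection of $z$ across $a_\xi^\perp$. With probability at least $c$, both points lie in $\mathcal K$ and $a_\xi^\top z/|a_\xi|\in[1/8,1/4]$. For such a pair, (8) and (12) bound the $\chi^2$-divergence of one observation by $|z-z'|^2/((1-\theta)N)\le1/(2N)$. By Pinsker's inequality, the two laws of the data are within total variation distance $1/2$. The two expectations of the $\xi$th term of $L$ therefore sum to at least $|a_\xi|/(32\sqrt N)$.

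Summing over $\xi$ gives $\mathbb EL\ge c\kappa/\sqrt N$. Also $\mathbb EL^2\le\mathbb E\|v\|_1^2\le\kappa^2/N$. Since (2) implies $L\le\delta$, Cauchy–Schwarz gives $\delta\ge(c-\sqrt\alpha)\kappa/\sqrt N$. ∎

**Remark 3.1 (Comparison with the Earlier Rate).** For a square kernel with $\|\mathbb O^{-1}\|_{1\to1}\le c_0$, the unique unbiased map satisfies $\|G\|_1\le c_0$. Hence $\tau\le c_0$, and uniform weights in (4) give $\kappa\le c_0\sqrt k$. Corollary 3.2 thus recovers the rate in [1].

## IV. Worst-Case Distributions

For bounded losses, the robust problem has a reformulation whose size depends on neither $N$ nor $\Xi'$.

**Proposition 2.** Let $\mathcal F=[0,1]^\Xi$, and suppose the set (10) is nonempty. Then $\hat J_{\rm DRO}$ equals
$$\begin{aligned}\inf_{x\in\mathbb X,\ \mu\in\mathbb R^\Xi,\ r,\,r'\in\mathbb R}\quad&r+\mu^\top\hat P+2\varepsilon r'\\ \text{s.t.}\quad&h(x,\xi)-\mu(\xi)\le r,\quad|\mu(\xi)|\le r',\quad\xi\in\Xi.\end{aligned}$$

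*Proof.* Write the inner constraints of (3) as $Q\in\Delta(\Xi)$, $\|v\|_1\le2\varepsilon$ and $Q=\hat P+v$. Dualize the equality with multiplier $\mu$. Maximizing the Lagrangian over $Q$ and $v$ gives
$$\max_\xi[h(x,\xi)-\mu(\xi)]+\mu^\top\hat P+2\varepsilon\|\mu\|_\infty.$$
Linear programming duality completes the proof. ∎

This program is convex when $\mathbb X$ and $h(\cdot,\xi)$ are convex. Problem (7) is a second-order cone program, as is (4) when $\Xi'$ is finite. The radius $\varepsilon$ requires one Gaussian quantile, which can be evaluated by simulation.

## V. Examples

*The exponential mechanism.* The experiments in [1] use $\mathbb O(\xi'|\xi)\propto e^{-\gamma\|\xi-\xi'\|}$, which is uniformly diagonally dominant only for large $\gamma$, that is, for weak privacy. For the Euclidean norm, $e^{-\gamma|\cdot|}$ has a positive Fourier transform, so the matrix $(e^{-\gamma|\xi-\xi'|})$ is positive definite. Our results therefore apply for every $\gamma>0$.

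*Bitwise randomized response.* Let $\Xi=\Xi'=\{\pm1\}^d$, and flip each bit independently with probability $(1-\lambda)/2$, where $0<\lambda<1$. The unique unbiased map is $G_\xi(\xi')=\prod_i(1+\xi_i\xi'_i/\lambda)/2$. Uniform $w$ in (4) and uniform $P$ in Lemma 2.1(c) show that
$$\kappa^2=(1+\lambda^{-2})^d.$$
For fixed $\alpha$, the optimal conservatism is of order $\kappa/\sqrt N$.

The set in [1] contains every $Q$ for which $\mathbb O\star Q$ is within total variation distance $\sqrt{k/N}$ of the empirical distribution. Let $P$ be uniform and $\chi(\xi)=\prod_i\xi_i$. The empirical distribution has expected distance at most $\frac12\sqrt{k/N}$ from $\mathbb O\star P$. With probability at least $1/3$, the distance is at most $\frac34\sqrt{k/N}$. The set then contains $(1+a\chi)P$ with $a=\frac12\lambda^{-d}\sqrt{k/N}$, provided $a\le1$. For the loss $(1+\chi)/2$, its conservatism is at least
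$$a/2=\tfrac14(2\lambda^{-2})^{d/2}/\sqrt N.$$
For a small target $\delta$, that set therefore needs more samples than (10) by a factor of order at least $k^{1-\log_2(1+\lambda^2)}$. The exponent tends to one as $\lambda\to0$.

*The sample-size threshold.* Since $\delta_N([0,1]^\Xi,\alpha)\le1$ and $\Gamma\ge c\kappa$, the conclusion of Theorem 3 with $\eta\le1/2$ requires $N\ge c\kappa^2$ for every kernel. The next result shows that the factor $\ln k$ in (5) is also needed in general.

**Proposition 3.** For every $\epsilon\in(0,1)$ and $k=2^d$ with $d\ge2$, there is an identifiable kernel such that, at $N=\lceil\epsilon\kappa^2\log_2k\rceil$,
$$\delta_N([0,1]^\Xi,1/4)\le C\epsilon^{1/6}\kappa/\sqrt N.$$

*Proof.* Let $\Xi=\{\pm1\}^d$ and $\chi_S(\xi)=\prod_{i\in S}\xi_i$. The kernel outputs a uniformly random nonempty set $S\subseteq\{1,\dots,d\}$ and a sign $y$ with mean $\lambda_S\chi_S(\xi)$. Here $\lambda_S=\lambda$ for singletons and $\lambda_S=1$ otherwise. The map
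$$G_\xi(S,y)=k^{-1}\big[1+(k-1)y\chi_S(\xi)/\lambda_S\big]$$
is unbiased and equals $G_P$ at uniform $P$. As above, this gives $\kappa^2=1+(k-1)\sum_S\lambda_S^{-2}$.

Let $\lambda\to0$ with $d$ and $\epsilon$ fixed. All limits below are uniform in $P$, and $\kappa/\sqrt N\to(\epsilon d)^{-1/2}$. Estimate $\mathbb E^P\chi_S$ by
$$\hat m_S=\frac{k-1}{N\lambda_S}\sum_{j:S_j=S}y_j.$$
By the central limit theorem, the vector $e$ of errors at singletons converges in law to $\nu g$, where $\nu=\epsilon^{-1/2}/d$.

Let $\hat Q\in\Delta(\Xi)$ minimize $\sum_i(\mathbb E^Q\xi_i-\hat m_{\{i\}})^2$ subject to $|\mathbb E^Q\chi_S-\hat m_S|\le N^{-1/4}$ for all $S$ with at least two elements. With probability tending to one, $P$ is feasible. On that event, $D:=\mathbb E^{\hat Q}\xi-\mathbb E^P\xi$ satisfies $|D|^2\le e^\top D$ by the projection inequality. Fourier inversion gives
$$k(\hat Q-P)(\xi)=D^\top\xi+o(1).$$
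Consequently, $\mathrm d_{\rm TV}(\hat Q,P)\le|D|/2+o(1)$. Since $\hat Q(-\xi)\ge0$, we also have $D^\top\xi\le kP(-\xi)+o(1)$.

Let $\phi\ge0$ be the multilinear extension of $\xi\mapsto kP(-\xi)$ to $[-1,1]^d$. Then $D^\top z\le\phi(z)+o(1)$ on this cube. Put $M=\epsilon^{-1/6}$, and obtain $z$ by clipping each coordinate of $e/(\nu M)$ to $[-1,1]$. The inequality $|D|^2\le e^\top D$ yields
$$|D|\le\sqrt{\nu M\phi(z)}+|e-\nu Mz|+o(1).$$
In the limit, $z$ has independent centered coordinates, so $\mathbb E\phi(z)=1$. Also $(|g_i|-M)_+\le g_i^2/(4M)$. The limiting right-hand side therefore has mean at most
$$\sqrt{\nu M}+\nu\sqrt d/M=2\epsilon^{1/6}(\epsilon d)^{-1/2}.$$
By Markov's inequality, for small $\lambda$ a total variation ball around $\hat Q$ of radius $C\epsilon^{1/6}\kappa/\sqrt N$ contains $P$ with probability at least $3/4$. Using this ball in (3) proves the claim. ∎

## VI. Conclusions and Future Work

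We obtained the minimax conservatism of data-driven certificates, with its leading constant, for every identifiable noise on a finite uncertainty set. An explicit distributionally-robust formulation attains it, and the threshold $\kappa^2\ln k$ is optimal in general. The rate below this threshold remains open; Proposition 3 shows that nonnegativity of $P$ changes the answer there. Sharp rates for particular losses under non-identifiable noise are another open question.

## Appendix: Useful Lemmas

We use the following classical facts.

**(F1)** [16] The standard Gaussian measure $\gamma$ is log-concave. In particular, $x\mapsto\gamma(\mathcal H-x)$ is log-concave for convex $\mathcal H$. If $\gamma(\mathcal A)=\Phi(a)$, then the Euclidean $r$-neighborhood of $\mathcal A$ has measure at least $\Phi(a+r)$. By Anderson's inequality, increasing the covariance of a centered Gaussian vector stochastically increases each of its seminorms.

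**(F2)** [17] Let $e^{-V_0}$ and $e^{-V_1}$ be probability densities on $\mathbb R^d$ with $C^2$ potentials satisfying $\nabla^2V_0\preceq b_0I$ and $\nabla^2V_1\succeq b_1I$, where $b_1>0$. The quadratic optimal transport map from the first to the second is the gradient of a convex function and is $\sqrt{b_0/b_1}$-Lipschitz.

**(F3)** [18, Theorem 2.2] If $D:\mathbb R^d\to\mathbb R^d$ is $\ell$-Lipschitz, $\mathbb ED(g)=0$, and $\varphi$ is convex, then
$$\mathbb E\varphi(D(g))\le\mathbb E\varphi\big(\tfrac\pi2\nabla D(g)g'\big)\le\mathbb E\varphi(2\ell g),$$
where $g'$ is an independent copy of $g$. The second inequality follows by conditioning on $g$ and comparing covariances.

**(F4)** [19] If $u_i\in\mathbb R^d$ are i.i.d., $|u_i|\le B$, and $\mathbb Eu_1u_1^\top\preceq2I$, then for $0<\theta\le1$,
$$\Pr\Big\{\Big\|\frac1N\sum_{i=1}^Nu_iu_i^\top-\mathbb Eu_1u_1^\top\Big\|_{\rm op}>\theta\Big\}\le2d\,e^{-\theta^2N/(6B^2)}.$$

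Below, $\|\cdot\|$ is any nonzero seminorm on $\mathbb R^d$, and $q>0$.

**Lemma A.1.** If $p:=\Pr\{\|g\|>q\}\le1/3$, then for every $s\ge1$,
$$\Pr\{\|g\|>sq\}\le p\,e^{-(s^2-1)/11}.$$

*Proof.* Write $p=1-\Phi(a)$, so that $a^2/2\ge1/11$. Let $\ell$ be the Lipschitz constant of the seminorm. The seminorm dominates a linear functional of Euclidean norm $\ell$, so $q\ge\ell a$. Hence $sq\ge q+\ell(s-1)a$, and (F1) gives $\Pr\{\|g\|>sq\}\le1-\Phi(sa)$. The claim follows because $e^{y^2/2}(1-\Phi(y))$ is decreasing. ∎

The next proof is a Lindeberg-type interpolation. Log-concavity makes the Hessian of the test function nearly positive semidefinite, which turns the usual additive errors into relative ones.

**Lemma A.2.** Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. and centered, with covariance $M\preceq I$ and $|X_i|\le B$. Let $S=n^{-1/2}\sum_iX_i$ be independent of $g$. For $0<\theta\le1/2$,
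$$\Pr\{\|S+\sqrt2\theta g\|>q\}\le e^{3\theta}\Big(\Pr\{(1+\theta)\|g\|>q\}+\frac{40d}{\theta^2}e^{-\theta^8n/(32B^2)}\Big).$$

*Proof.* Put $\epsilon=\theta^3$ and $\beta=4e^{-\theta^8n/(32B^2)}$.

*The test function.* Let $\Psi(x):=\Pr\{\|x+\theta g\|>q\}$. By (F1), $1-\Psi$ is log-concave. Hence both
$$H_-:=\frac{\nabla\Psi\nabla\Psi^\top}{1-\Psi},\qquad H_+:=\nabla^2\Psi+H_-$$
are positive semidefinite. Differentiating the Gaussian density and applying Cauchy–Schwarz gives $|\nabla\Psi|^2\le\Psi(1-\Psi)/\theta^2$ and $\|\nabla^2\Psi\|_{\rm op}\le2/\theta^2$. Therefore
$$\operatorname{tr}H_-\le\Psi/\theta^2,\qquad\|H_\pm\|_{\rm op}\le3/\theta^2.\tag{14}$$

*Small shifts.* Suppose $W=W'+\theta g$ with $W'$ independent of $g$. For bounded $\varphi\ge0$ and $|v|\le B/\sqrt n$, we claim that
$$|\mathbb E\varphi(W+v)-\mathbb E\varphi(W)|\le\epsilon\,\mathbb E\varphi(W)+\beta\sup\varphi.\tag{15}$$
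Put $r=|v|/\theta$ and $L=\exp(g^\top v/\theta-r^2/2)$, so that $\mathbb E\varphi(W+v)=\mathbb E[\varphi(W)L]$. It suffices to show that
$$\mathbb E\big[(1+L)\mathbf 1\{|\ln L|>\epsilon/2\}\big]\le\beta.$$
Under the original and tilted measures, $\ln L$ has law $\mathcal N(-r^2/2,r^2)$ and $\mathcal N(r^2/2,r^2)$, respectively. If $r^2\le\epsilon/2$, the expectation is thus at most $4e^{-\epsilon^2/(32r^2)}\le\beta$. Otherwise $\beta\ge2$, and the bound is immediate.

*Interpolation.* Put $\omega=(1+\epsilon)/(1-\epsilon)$. For $t\in[0,1]$, take independent Bernoulli$(t)$ variables $b_i$ and a further independent Gaussian $g'$, and set
$$W_t:=\frac1{\sqrt n}\sum_ib_iX_i+\sqrt{\omega(1-t)}\,M^{1/2}g'+\theta g,\qquad f(t):=\mathbb E\Psi(W_t).$$
Let $W$ be $W_t$ with the summand $b_1X_1/\sqrt n$ removed. Differentiation, Gaussian integration by parts, Taylor's formula and $\mathbb EX_1=0$ give
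$$f'(t)=\int_0^1(1-s)\,\mathbb E\Big[X_1^\top\nabla^2\Psi\Big(W+\frac{sX_1}{\sqrt n}\Big)X_1\Big]\mathrm ds-\frac\omega2\,\mathbb E\operatorname{tr}\big(M\nabla^2\Psi(W_t)\big).$$
Let $a_\pm:=\mathbb E\operatorname{tr}(MH_\pm(W))$. Conditionally on $(b_1,X_1)$, apply (15) to $X_1^\top H_\pm X_1$ and to $\operatorname{tr}(MH_\pm)$. By (14),
$$f'(t)\le\frac{(1+\epsilon)a_+-(1-\epsilon)a_-}{2}-\omega\,\frac{(1-\epsilon)a_+-(1+\epsilon)a_-}{2}+\frac{3(1+\omega)d\beta}{\theta^2}.$$
The terms in $a_+$ cancel, and the coefficient of $a_-$ is $2\epsilon/(1-\epsilon)$. By (14) and (15),
$$a_-\le\frac{\mathbb E\Psi(W)}{\theta^2}\le\frac{f(t)+\beta}{(1-\epsilon)\theta^2}.$$
It follows that $f'\le3\theta f+10d\beta/\theta^2$, and so $f(1)\le e^{3\theta}(f(0)+10d\beta/\theta^2)$.

Now $f(1)=\Pr\{\|S+\sqrt2\theta g\|>q\}$. Since $\omega M+2\theta^2I\preceq(1+\theta)^2I$, (F1) gives $f(0)\le\Pr\{(1+\theta)\|g\|>q\}$. ∎
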